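\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The step size threshold of the (FBN) algorithm]{The step size threshold of the forward-backward-Newton algorithm for the sum of a convex subdifferential and a cocoercive operator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a Hilbert space, we study the algorithm (FBN) of Abbas and Attouch for the inclusion $\partial\Phi(x)+Bx\ni0$, where $\Phi$ is convex and $B$ is $\beta$-cocoercive. It has a time step $h$ and a proximal parameter $\mu$. For $0<h\le 3/2$, we prove that it converges on every solvable problem if and only if $h\mu<2\beta$. The constant $3/2$ is optimal. For every $0<h<2$, convergence holds below the value of $\mu$ at which periodic orbits appear. For $h>3/2$ we enclose this threshold between two explicit functions that differ by less than $0.2\%$. It is equivalent to $4\beta\sqrt{2-h}$ as $h\to2$, whereas the theory of averaged operators gives $2\beta(2-h)$. Below the threshold, the residual of the last iterate is $o(1/\sqrt k)$. For the underlying regularized Newton dynamic, the residual is $o(1/\sqrt t)$ for every value of the regularization parameter.
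\end{abstract}

\maketitle

\section*{Introduction}

Let $\mathcal H$ be a real Hilbert space, let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $B:\mathcal H\to\mathcal H$ be $\beta$-cocoercive for some $\beta>0$:
\[
\langle Bx-Bx',x-x'\rangle\ge\beta\|Bx-Bx'\|^2\qquad(x,x'\in\mathcal H).
\]
We consider the inclusion
\begin{equation}\label{pb}
\partial\Phi(x)+Bx\ni0,
\end{equation}
and assume that its solution set $S$ is nonempty. To solve it, Abbas and Attouch \cite{AA} use the regularized Newton dynamic
\begin{equation}\label{dyn}
v(t)\in\partial\Phi(x(t)),\qquad \tfrac1\mu\dot x(t)+\dot v(t)+v(t)+B(x(t))=0,
\end{equation}
and its explicit discretization in the variable $y=x+\mu v$, the forward-backward-Newton algorithm
\[
{\rm(FBN)}\quad
\begin{cases}
x_k=\prox_{\mu\Phi}(y_k),\\
y_{k+1}=(1-h)y_k+h\,(x_k-\mu Bx_k).
\end{cases}
\]
They prove that the orbits of \eqref{dyn} converge weakly for all $\mu>0$ \cite[Theorem 1.8]{AA}, and that (FBN) converges weakly if $\mu<2\beta$ and $h<\frac12+\min\{1,\beta/\mu\}$ \cite[Theorem 2.1]{AA}. They conjecture that $h<1$ and $h\mu<2\beta$ suffice \cite[Remark 2.3]{AA}.

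Two enlargements of their range are available. The first comes from the theory of averaged operators. After the works \cite{CY} and \cite{APR}, it reached the condition
\begin{equation}\label{old}
\mu<2\beta(2-h),
\end{equation}
see Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT}. The second is implicit in the work of Nilsson, \AA kerman and Giselsson \cite{NAG} on Douglas--Rachford splitting with unequal steps. By a change of variables, their theorem gives convergence in the conjectured range, but it does not reach $h\ge1$ (Remark \ref{r:NAG}). For $h>1$, we know of no better condition than \eqref{old}. Our results are as follows.

\smallskip
1. We identify the convergence threshold of (FBN). Let $\ell(h)$ be the infimum of the ratios $\mu/\beta$ for which (FBN) has a nonconstant periodic orbit on some variational inequality over a polytope. Theorem \ref{main} shows that all the conclusions of \cite[Theorem 2.1]{AA} hold, in every Hilbert space, as soon as $0<h<2$ and $\mu<\beta\ell(h)$.

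\smallskip
2. We evaluate this threshold in Theorem \ref{value}:
\[
\ell(h)=\frac2h\ \text{ if }h\le\frac32,\qquad
\ell(h)<\frac2h\ \text{ if }h>\frac32,\qquad
\ell(h)\sim4\sqrt{2-h}\ \text{ as }h\to2 .
\]
For $3/2<h<2$ we do not have a closed formula, but we give explicit bounds whose ratio is less than $1.002$. For instance $0.810<\ell(1.9)<0.812$, while \eqref{old} requires $\mu/\beta<0.2$.

\smallskip
3. We show that the residual is nonincreasing up to a constant factor. This gives the rate $o(1/\sqrt k)$ for the last iterate whenever $\mu<\beta\ell(h)$, and the rate $o(1/\sqrt t)$ for \eqref{dyn} for all $\mu>0$. Such rates are known for averaged iterations and their continuous versions, see \cite{DY}, \cite{BC}. Those proofs use the nonexpansiveness of the evolution, which is not available here.

\smallskip
For the algorithm, our tool is the multipliers of O'Shea, Zames and Falb \cite{OS}, \cite{ZF}, which Lessard, Recht and Packard \cite{LRP} applied to optimization methods. The duality between multipliers and periodic orbits in high dimension is taken from Kharitenko and Scherer \cite{KS}, who treat a stable linear system with one gradient nonlinearity. Cycles of first-order methods, and their symmetrization, are studied by Goujaud, Dieuleveut and Taylor \cite{GDT}, \cite{GTD}. In our situation there are two nonlinearities, one of which is not a gradient, and the equilibria are neither unique nor exponentially stable.

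\smallskip
Section \ref{s:cont} treats the continuous dynamic. Section \ref{s:alg} states the main results and proves convergence below the threshold. Section \ref{s:val} evaluates the threshold. We end with some open questions.

\section{The continuous regularized Newton dynamic}\label{s:cont}

\subsection{Centering at a solution}\label{center}
The operator $B$ takes a single value on $S$ \cite[Lemma 1.7]{AA}, which we denote by $b$. Given $z\in S$, set
\[
\phi(x)=\mu\big(\Phi(z+x)-\Phi(z)+\langle b,x\rangle\big),\qquad Gx=\mu\big(B(z+x)-b\big).
\]
Then $\phi\ge0=\phi(0)$, $G0=0$, and $G$ is $\frac\beta\mu$-cocoercive. The \emph{centered variables} are obtained by replacing $x$ with $x-z$ and $y$ with $y-z+\mu b$, and by setting $u=\mu(v+b)$. They satisfy
\[
y=x+u,\qquad u\in\partial\phi(x),\qquad x=\prox_\phi y .
\]
The vectors $u$ and $Gx$ do not depend on the choice of $z$.

\subsection{Decay of the residual}
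In centered variables, \eqref{dyn} reads $\dot y=-(u+Gx)$. The right-hand side is a Lipschitz function of $y$, so orbits are global, and $x$ and $u$ are locally Lipschitz. The chain rule $\frac d{dt}\phi(x)=\langle u,\dot x\rangle$ holds almost everywhere, and $\phi(x)$ is locally absolutely continuous \cite[Lemma 3.3]{Br}.

\begin{theorem}\label{cont}
Let $\mu>0$ and $m=\max\{1,\mu/(2\beta)\}$. For an orbit of \eqref{dyn}, set $R(t)=\|v(t)+B(x(t))\|$. Then:

\smallskip
1. $R(t)\le(2m-1)R(s)$ for $0\le s\le t$;

\smallskip
2. $\mu R(t)\le(2m-1)\sqrt{m/t}\;\|x(0)-z+\mu(v(0)+b)\|$ for all $t>0$ and $z\in S$;

\smallskip
3. $R(t)=o(1/\sqrt t)$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
We use centered variables. Put $c=Gx$, $g=u+c$ and $\gamma=1/(2m)$. Then $G$ is $\gamma$-cocoercive and $\|g\|=\mu R$.

1. We may take $s=0$. For a function $f$ of time, let
\[
\bar f(t)=e^{-t}f(0)+\int_0^te^{s-t}f(s)\,ds,\qquad \tilde f=f-\bar f .
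\]
Thus $\bar f(t)$ is the mean of $f$ for a probability measure on $[0,t]$, and $\frac d{dt}\bar f=\tilde f$. The function $w=\tilde x+u+\bar c$ satisfies $\dot w=-w$. Hence
\begin{equation}\label{c1}
w(t)=e^{-t}g(0),\qquad g=w+\tilde c-\tilde x,\qquad \tfrac d{dt}\tilde x=-\dot u-\tilde c-w .
\end{equation}
With $a=x-\gamma c$, define
\[
D=\overline{\phi(x)}-\phi(x)+\langle u,\tilde x\rangle,\qquad
V=\overline{\langle a,c\rangle}-\langle\bar a,\bar c\rangle .
\]
Averaging the subdifferential inequality at $x(t)$ gives $D\ge0$. By cocoercivity, $\langle a(s)-a(s'),c(s)-c(s')\rangle\ge0$. Averaging in $s$ and $s'$ gives $V\ge0$. Averaging in $s$, with $s'=t$, gives
\begin{equation}\label{c2}
V+\langle\tilde a,\tilde c\rangle\ge0 .
\end{equation}
Differentiation yields $\dot D=-D+\langle\dot u,\tilde x\rangle$ and $\dot V=-V+\langle\tilde a,\tilde c\rangle$. By \eqref{c1}, the function $E=\frac12\|\tilde x\|^2+D+V$ satisfies
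\[
\dot E=-D-V-\gamma\|\tilde c\|^2-\langle\tilde x,w\rangle\le\sqrt{2E}\,e^{-t}\|g(0)\| .
\]
Since $E(0)=0$, we get $\sqrt{2E(t)}\le(1-e^{-t})\|g(0)\|$. By \eqref{c2},
\[
\|\tilde c-m\tilde x\|^2\le2mV+m^2\|\tilde x\|^2\le2m^2E ,
\]
so $\|\tilde c-\tilde x\|\le(2m-1)\sqrt{2E}$. Now \eqref{c1} gives $\|g(t)\|\le(2m-1)\|g(0)\|$.

2 and 3. Let $\Gamma=\frac12\|x\|^2+\langle u,x\rangle-\phi(x)$ be the Lyapunov function of \cite{AA}, and let $\Lambda=\phi(x)+\frac12\|u\|^2$. Both are nonnegative, and $\Gamma+\Lambda=\frac12\|y\|^2$. We have $\dot\Gamma=-\langle x,g\rangle\le-\gamma\|c\|^2$ and $\dot\Lambda=-\langle u,g\rangle$. Hence $\frac d{dt}(\Gamma+2\gamma\Lambda)\le-\gamma\|g\|^2$. Since $2\gamma\le1$, this gives $\int_0^\infty\|g\|^2\le m\|y(0)\|^2$. By item 1,
\[
(t-s)\|g(t)\|^2\le(2m-1)^2\int_s^t\|g\|^2 .
\]
Take $s=0$ for item 2, and $s=t/2$ for item 3.
\end{proof}

\section{The forward-backward-Newton algorithm}\label{s:alg}

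\begin{definition}
Let $0<h<2$. A \emph{cycle} for $(h,\mu,\beta)$ is a nonconstant periodic sequence $(y_k)$ generated by (FBN) in some Euclidean space, where $\Phi$ is the indicator function of a polytope and $B$ is $\beta$-cocoercive. We denote by $\ell(h)$ the infimum of the ratios $\mu/\beta$ for which a cycle exists.
\end{definition}

For such data, $S\ne\emptyset$ by Brouwer's theorem. Along a cycle, $(x_k)$ is nonconstant too, because $|1-h|<1$. By scaling $B$, the existence of a cycle depends only on $h$ and $\mu/\beta$, and it persists when $\mu/\beta$ increases. Thus \emph{convergence fails on some problem whenever $\mu>\beta\ell(h)$}. The example
\begin{equation}\label{two}
\mathcal H=\mathbb R,\qquad\Phi=\delta_{[-1,1]},\qquad h\mu B=2I,\qquad y_k=(-1)^k
\end{equation}
is a cycle whenever $h\mu\ge2\beta$, so $\ell(h)\le2/h$. For $h\ge2$, the data $\Phi=\delta_{\{0\}}$, $B=0$ give $y_{k+1}=(1-h)y_k$, so no value of $\mu$ ensures the convergence of $(y_k)$.

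\smallskip
\noindent\textbf{Hypothesis H:}
\begin{itemize}
\item $\Phi$ is proper, convex and lower semicontinuous, $B$ is $\beta$-cocoercive, and $S\neq\emptyset$;
\item $0<h<2$ and $0<\mu<\beta\ell(h)$.
\end{itemize}

\begin{theorem}\label{main}
Under Hypothesis {\rm\textbf H}, every sequence $(x_k,y_k)$ generated by {\rm(FBN)} has the following properties.

\smallskip
a) $(x_k)$ converges weakly to some $x_\infty\in S$.

\smallskip
b) $(y_k)$ converges weakly to $y_\infty=x_\infty-\mu b$, and $x_\infty=\prox_{\mu\Phi}y_\infty$.

\smallskip
c) The sequences $Bx_k-b$, \ $y_k-x_k+\mu b$, \ $x_{k+1}-x_k$ and $y_{k+1}-y_k$ are square summable.

\smallskip
d) There is a constant $K$, depending only on $h$ and $\mu/\beta$, such that for $0\le k\le n$ and $z\in S$
\[
\|y_{n+1}-y_n\|\le K\|y_{k+1}-y_k\|,\qquad
\|y_{n+1}-y_n\|\le\frac{K\|y_0-z+\mu b\|}{\sqrt{n+1}} .
\]

e) ${\rm dist}\big(0,\partial\Phi(x_n)+Bx_n\big)=o(1/\sqrt n)$.
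\end{theorem}

The second theorem makes Hypothesis \textbf H explicit.

\begin{theorem}\label{value}
a) If $0<h\le3/2$, then $\ell(h)=2/h$. In this case, {\rm(FBN)} converges weakly for all data with $S\ne\emptyset$ and all starting points if and only if $h\mu<2\beta$.

\smallskip
b) Let $3/2<h<2$ and $r=h-1$. Set
\[
J_-=3-r,\qquad J_+=2-2r+\sqrt{2+2r^2},
\]
let $\eps_\pm$ be the smaller root of $r\eps^2-J_\pm\eps+2r-1=0$, and let $\ell_\pm(h)=\frac2h(1-\eps_\pm^2)$. Then
\[
\ell_-(h)\le\ell(h)\le\ell_+(h)<\frac2h,\qquad \ell_+(h)<1.002\,\ell_-(h).
\]
For $\mu\ge\beta\ell_+(h)$ there is a cycle of period $4$ in $\mathbb R^3$.

\smallskip
c) $\ell(h)\sim4\sqrt{2-h}$ as $h\to2$.
\end{theorem}

The rest of this section proves Theorem \ref{main}. We first introduce multipliers. We then show that their existence implies convergence, and that they exist when there is no cycle. Theorem \ref{value} is proved in Section \ref{s:val}.

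\subsection{Multipliers}
Set
\[
r=h-1\in\,]-1,1[,\qquad \rho=\frac{2\beta}{h\mu}.
\]
In centered variables, with $u_k=y_k-x_k$ and $c_k=hGx_k$, (FBN) reads $y_{k+1}=y_k-hu_k-c_k$. Thus
\begin{gather}
x_{k+1}-x_k+u_{k+1}+ru_k+c_k=0,\qquad u_k\in\partial\phi(x_k),\label{rec}\\
2\langle x_k-x_l,c_k-c_l\rangle\ge\rho\|c_k-c_l\|^2 .\label{coco}
\end{gather}

Let $\T$ be the unit circle, with variable $\omega$; from now on a bar denotes complex conjugation. A series $P=\sum_{j\in\mathbb Z}P_j\omega^j$ with real summable coefficients acts on bounded two-sided sequences by $(Px)_k=\sum_jP_jx_{k+j}$. Its adjoint is $\bar P$. With
\[
W=\omega+r,\qquad |W|\ge1-|r|>0,
\]
the recursion in \eqref{rec} is $(\omega-1)x+Wu+c=0$. Let $\mathcal Z$ be the cone of those $P$ for which $P_j\le0$ for all $j\ne0$, and $P(1)\ge0$. For $P\in\mathcal Z$,
\begin{equation}\label{dec}
P=P(1)+\sum_{j\ne0}|P_j|(1-\omega^j).
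\end{equation}

\begin{definition}
A \emph{pair} is an element $(N,M)$ of $\mathcal Z^2$ with $N_j=N_{-j}$ for all $j$, so that $N\ge0$ on $\T$. We associate with it the function
\[
F=\frac{M-NW}{\bar\omega-1}.
\]
Let $\rho\ge1$. The pair is \emph{$\rho$-admissible} if $N\not\equiv0$ and
\begin{equation}\label{adm}
|F-\rho NW|\le\sqrt{\rho(\rho-1)}\;N|W|
\end{equation}
on $\T\setminus\{1\}$. It is \emph{strictly $\rho$-admissible} if $N,M,F$ are trigonometric polynomials and \eqref{adm} holds with strict inequality on the whole of $\T$.
\end{definition}

For a strictly admissible pair we have $\rho>1$, $N>0$ on $\T$, and $M(1)=hN(1)>0$.

\begin{lemma}\label{reg}
Let $1\le\rho_0<\rho$. If there is a $\rho_0$-admissible pair, then there is a strictly $\rho$-admissible pair.
\end{lemma}

\begin{proof}
Put $\kappa=\sqrt{\rho(\rho-1)}$. Where $N>0$, \eqref{adm} says that $F/(NW)$ lies in the disc
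\[
\mathbb D_\rho=\{|\xi-\rho|\le\kappa\}=\{|\xi-1|^2\le(1-1/\rho)|\xi|^2\}.
\]
The second description shows that $\mathbb D_{\rho_0}$ contains $1$ and lies in the interior of $\mathbb D_\rho$. Fix $\theta>0$ such that $|\xi-\rho|\le\kappa-2\theta$ on $\mathbb D_{\rho_0}$. Let $(N,M)$ be $\rho_0$-admissible.

\smallskip
i) \emph{We may assume that $N>0$ on $\T\setminus\{1\}$.}
By \eqref{dec}, if $P\in\mathcal Z$ vanishes at $\zeta$, then $\zeta^j=1$ whenever $P_j\ne0$, and so $P(\zeta\omega)=P(\omega)$. In particular, $N$ has finitely many zeros. Suppose that $N(\zeta)=0$ with $\zeta\ne1$. Then $M(\zeta)=0$ by admissibility, so $M/N$ is invariant under rotation by $\zeta$. Since $F/N$ is bounded, $M/N\to W(1)=h$ as $\omega\to1$, hence also as $\omega\to\zeta$. Passing to the limit in $F/(NW)$ gives $\zeta/W(\zeta)\in\mathbb D_{\rho_0}$. But the condition $\omega/W\in\mathbb D_{\rho_0}$ means $r^2\le1-1/\rho_0$, whatever $\omega$ is. So the pair $(1,h)$, for which $F=\omega$, is $\rho_0$-admissible, and we use it instead.

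\smallskip
ii) \emph{Positivity at $\omega=1$.}
The pair $(1,\,1+r\bar\omega+|1-\omega|^2)$ has $F=W+\omega-1$. Add $\eta>0$ times this pair to $(N,M)$. The new pair satisfies $N\ge\eta$ and
\[
|F-\rho NW|\le(\kappa-2\theta)N|W|+\eta|1-\omega| .
\]
The last term is at most $\theta N|W|$ on the neighborhood of $1$ where $|1-\omega|<\theta|W|$. Outside this neighborhood, the old $N$ has a positive lower bound, so the same is true if $\eta$ is small. We now have
\begin{equation}\label{margin}
N\ge\eta,\qquad |F-\rho NW|\le(\kappa-\theta)N|W| .
\end{equation}

iii) \emph{Polynomial approximation.}
The function $F$ is bounded and has real Fourier coefficients $F_j$, which tend to $0$. Denote by $P^L=\sum_j(1-|j|/L)_+P_j\omega^j$ the Fej\'er means of a function $P$. Then $N^L\in\mathcal Z$ and $N^L\ge\eta$. The Fej\'er kernel is nonnegative, and the Fej\'er means of $N$, $NW$ and $N|W|$ converge uniformly. Hence \eqref{margin} gives, uniformly as $L\to\infty$,
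\begin{equation}\label{margin2}
|F^L-\rho N^LW|\le(\kappa-\theta)N^L|W|+o(1).
\end{equation}
Let $M'=N^LW+(\bar\omega-1)F^L$. The coefficients of $(\bar\omega-1)F^L-(M-NW)^L$ have $\ell^1$ norm at most $\frac1L\sum_{|j|\le L}|F_j|$, which tends to $0$. So the coefficients of $M'$ tend to those of $M$ in $\ell^1$. Since $M\in\mathcal Z$, the polynomial
\[
Z=\frac1h\sum_{j\ne0}(M'_j)_+\,|1-\omega^j|^2
\]
tends to $0$ uniformly. The coefficients of $M'+hZ$ of nonzero index are nonpositive, and its value at $1$ is $hN^L(1)>0$. Thus $(N^L+Z,\,M'+hZ)$ is a pair, with associated function $F^L+\omega Z$. By \eqref{margin2}, it is strictly $\rho$-admissible for large $L$.
\end{proof}

For sequences we write $\langle x,u\rangle=\sum_k\langle x_k,u_k\rangle$; for periodic sequences the sum is over one period. With a pair we associate the quadratic form
\[
Q(x,u,c)=\langle2x-\rho c,Nc\rangle+2\langle x,Mu\rangle .
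\]
Let $p=(\omega-1)x$ and suppose that $c=-p-Wu$. Since $-2\langle x,Np\rangle=\langle p,Np\rangle$ and $\langle x,(M-NW)u\rangle=\langle p,Fu\rangle$, we obtain
\begin{equation}\label{Q}
Q(x,u,c)=-(\rho-1)\langle p,Np\rangle-\rho\langle Wu,NWu\rangle+2\langle p,(F-\rho NW)u\rangle .
\end{equation}
We use this identity for $\ell^2$ sequences when $F$ is a polynomial, and for periodic sequences with a single frequency $\omega\ne1$. At each frequency, the right-hand side is a Hermitian form in $(p,u)$. It is negative semidefinite if and only if \eqref{adm} holds there, and negative definite if \eqref{adm} is strict.

\subsection{Convergence of (FBN) from multipliers}

\begin{proposition}\label{conv}
If there is a strictly $\rho$-admissible pair, then the conclusions of Theorem \ref{main} hold for all data with $S\neq\emptyset$ and $2\beta/(h\mu)=\rho$.
\end{proposition}

We fix such a pair and work in centered variables. The letter $K$ denotes constants that depend only on $h$, $\rho$ and this pair.

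\smallskip
\noindent\textbf{A. Preliminary results.}
Take two points $y,y'$, and write $\delta y,\delta x,\delta u,\delta c$ for the differences of the associated vectors. By monotonicity and cocoercivity,
\begin{equation}\label{lip}
\|\delta x\|\le\|\delta y\|,\qquad\|\delta u\|\le\|\delta y\|,\qquad\|\delta c\|\le2\|\delta y\| .
\end{equation}
We may take $y'=0$, which is a fixed point with $x'=u'=c'=0$.

\begin{lemma}\label{step}
The difference $\delta y^+$ of the images of $y,y'$ under one step of {\rm(FBN)} satisfies
\[
\|\delta y^+\|^2+\frac{\rho-1}2\|\delta c\|^2\le\|\delta y\|^2+\frac2{\rho-1}\|\delta u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\delta y^+=\delta x-r\delta u-\delta c$. Since $|r|<1$ and $\langle\delta x,\delta u\rangle\ge0$, we have $\|\delta x-r\delta u\|\le\|\delta y\|$. Cocoercivity then gives
\[
\|\delta y^+\|^2\le\|\delta y\|^2-(\rho-1)\|\delta c\|^2+2\|\delta u\|\|\delta c\|,
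\]
and we apply Young's inequality.
\end{proof}

\begin{lemma}\label{forced}
Let $x,u,c$ be arbitrary elements of $\ell^2(\mathbb Z;\mathcal H)$ such that $Q(x,u,c)\ge0$ and $e:=(\omega-1)x+Wu+c$ belongs to $\ell^1$. Then
\[
\|u\|_2^2\le K\|e\|_1\big(\|x\|_\infty+\|u\|_\infty+\|c\|_\infty\big).
\]
\end{lemma}

\begin{proof}
By \eqref{Q}, Parseval's identity and the compactness of $\T$, there is $\theta>0$, independent of the sequences, such that $Q(x,u,c-e)\le-\theta\|u\|_2^2$. Hence
\[
\theta\|u\|_2^2\le Q(x,u,c)-Q(x,u,c-e)=\langle2x-2\rho c+\rho e,Ne\rangle .
\]
It remains to note that $\|e\|_\infty\le2\|x\|_\infty+2\|u\|_\infty+\|c\|_\infty$.
\end{proof}

The second part of the next lemma lets us apply the same estimate to the increments of an orbit.

\begin{lemma}\label{pos}
There is $\alpha\in\,]0,1[$, depending only on the pair, such that the following holds with $T=(1-\bar\omega)/(1-\alpha\bar\omega)$. Let $u_k\in\partial\phi(x_k)$ and $c_k=hGx_k$ for all $k\in\mathbb Z$.

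\smallskip
i) If $(x,u,c)$ is finitely supported, then $Q(x,u,c)\ge0$.

\smallskip
ii) If $(x,u,c)$ is bounded, is constant for $k\le0$, and has square summable increments, then $Q(Tx,Tu,Tc)\ge0$.
\end{lemma}

\begin{proof}
For a sequence that is constant near $-\infty$ and near $+\infty$, convexity and \eqref{coco} give, for all $j\in\mathbb Z$,
\begin{gather}
\langle(1-\bar\omega^j)x,u\rangle\ge\sum_k\big(\phi(x_k)-\phi(x_{k-j})\big)=j\big(\phi(x_{+\infty})-\phi(x_{-\infty})\big),\label{p1}\\
\big\langle(1-\omega^j)(2x-\rho c),(1-\omega^j)c\big\rangle\ge0.\label{p2}
\end{gather}

i) Here the right-hand side of \eqref{p1} vanishes. Comparison with the origin gives $\langle x,u\rangle\ge0$ and $\langle2x-\rho c,c\rangle\ge0$. We conclude by \eqref{dec}, which for $N$ reads $N=N(1)+\sum_{j\ge1}|N_j||1-\omega^j|^2$.

ii) We have
\[
\alpha|T|^2=1-\frac{1-\alpha}{1+\alpha}\sum_j\alpha^{|j|}\omega^j .
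\]
For $P\in\{N,M\}$, the coefficient of index $j$ of $\alpha|T|^2P$ is therefore $P_j-\frac{1-\alpha}{1+\alpha}\sum_iP_i\alpha^{|j-i|}$. Since $P_i\le0$ for $i\ne0$,
\[
\sum_iP_i\alpha^{|j-i|}\ge\alpha^{|j|}\sum_iP_i\alpha^{-|i|} .
\]
The last sum is finite and tends to $P(1)>0$ as $\alpha\to1$. We fix $\alpha$ so that it is positive for both $N$ and $M$. Then $|T|^2N$ and $|T|^2M$ belong to $\mathcal Z$. Their coefficients decay exponentially, and they have a double zero at $1$. Thus
\[
|T|^2N=\sum_{j\ge1}n_j|1-\omega^j|^2,\qquad |T|^2M=\sum_{j\ne0}m_j(1-\omega^j),
\]
with $n_j,m_j\ge0$ and $\sum_jjm_j=0$.

Suppose first that the sequence is also constant for $k\ge n$. Then $Tx,Tu,Tc\in\ell^1$, and Fubini's theorem gives
\[
Q(Tx,Tu,Tc)=\sum_{j\geq1} n_j\big\langle(1-\omega^j)(2x-\rho c),(1-\omega^j)c\big\rangle+2\sum_{j\neq0} m_j\langle(1-\bar\omega^j)x,u\rangle .
\]
This is nonnegative by \eqref{p1}, \eqref{p2} and $\sum_jjm_j=0$. In general, apply this to the sequence stopped at time $n$. As $n\to\infty$ its increments converge in $\ell^2$, and so does its image under $T$.
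\end{proof}

\smallskip
\noindent\textbf{B. Energy estimate.}

\begin{lemma}\label{energy}
Every orbit satisfies
\begin{equation}\label{en}
\sup_k\|y_k\|^2+\sum_{k\ge0}\big(\|u_k\|^2+\|c_k\|^2\big)\le K\|y_0\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta>0$. We first replace $\phi$ by the sum of $\phi$, of $\frac\eta2\|\cdot\|^2$, and of the indicator function of the closed ball of center $0$ and radius $1/\eta$. The preceding lemmas apply to this function with the same constants. Consider the new orbit starting at $y_0$. The sequences $(x_k)$ and $(c_k)$ are bounded, and $y_{k+1}=-ry_k+hx_k-c_k$. Hence $Y=\sup_k\|y_k\|$ is finite.

Keep $(x_k,u_k,c_k)$ for $0\le k<n$ and set it to zero elsewhere. The corresponding sequence $e$ has $e_{-1}=y_0$ and $e_{n-1}=-y_n$, and its other terms vanish. Lemma \ref{pos} i), Lemma \ref{forced} and \eqref{lip} give
\[
\sum_{0\le k<n}\|u_k\|^2\le K(\|y_0\|+\|y_n\|)\,Y .
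\]
In particular $u_k\to0$. Strong convexity gives $\eta\|x_k\|\le\|u_k\|$, so $y_k\to0$. Letting $n\to\infty$, we get $\sum_k\|u_k\|^2\le K\|y_0\|Y$. Summing Lemma \ref{step} with $y'=0$ now yields
\[
Y^2+\sum_k\|c_k\|^2\le K\|y_0\|Y .
\]
This proves \eqref{en} for the modified orbit, with $K$ independent of $\eta$.

For small $\eta$, the points $x_k$ therefore lie in the interior of the ball. Hence $x_k=\prox_\phi(y_k-\eta x_k)$, and $\|x_k-\prox_\phi y_k\|\le\eta K\|y_0\|$. By induction on $k$, each term of the modified orbit converges strongly, as $\eta\to0$, to the corresponding term of the original orbit. So \eqref{en} passes to the limit.
\end{proof}

\smallskip
\noindent\textbf{C. Proof of Proposition \ref{conv}.}
Item c) follows from \eqref{en}, \eqref{lip} and $y_{k+1}-y_k=-hu_k-c_k$.

By Lemma \ref{step} and $\sum_k\|u_k\|^2<\infty$, the centered norm $\|y_k\|$ has a limit. So does $\|x_k\|$, because $u_k\to0$. In the original variables, this says that $\lim_k\|x_k-z\|$ exists for every $z\in S$. Still in these variables,
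\begin{equation}\label{res}
\frac{y_k-y_{k+1}}{h\mu}\in\partial\Phi(x_k)+Bx_k ,
\end{equation}
and the left-hand side tends strongly to $0$. Since $\partial\Phi+B$ is maximal monotone, every weak sequential cluster point of $(x_k)$ lies in $S$. These are the two hypotheses of Opial's lemma \cite{Op}, which gives a). Item b) follows from $y_k-x_k\to-\mu b$ and $-b\in\partial\Phi(x_\infty)$.

For d), return to centered variables and let $\Delta=\sup_k\|y_{k+1}-y_k\|$, which is finite. Extend the orbit by $(x_k,u_k,c_k)=(x_0,u_0,c_0)$ for $k<0$. The sequence $e=(\omega-1)x+Wu+c$ equals $y_0-y_1$ for $k<0$ and vanishes for $k\ge0$. Hence $\|Te\|_1=\|y_1-y_0\|/(1-\alpha)$. By c) and \eqref{lip}, the sequences $Tx,Tu,Tc$ belong to $\ell^2$ and are bounded by $2\Delta/(1-\alpha)$. By Lemma \ref{pos} ii), we can apply Lemma \ref{forced} to them. Since $(1-\bar\omega)u=(1-\alpha\bar\omega)Tu$, we obtain
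\[
\sum_k\|u_{k+1}-u_k\|^2\le4\|Tu\|_2^2\le K\|y_1-y_0\|\Delta .
\]
Summing Lemma \ref{step} over consecutive iterates gives $\Delta^2\le\|y_1-y_0\|^2+K\|y_1-y_0\|\Delta$, and so $\Delta\le K\|y_1-y_0\|$. Restarting the algorithm at $y_k$ gives the first inequality in d). Consequently,
\[
(n-l+1)\|y_{n+1}-y_n\|^2\le K\sum_{k=l}^n\|y_{k+1}-y_k\|^2\qquad(0\le l\le n).
\]
With $l=0$ and \eqref{en}, this is the second inequality in d). With $l=\lfloor n/2\rfloor$, item c) and \eqref{res}, it gives e). \qed

\subsection{Multipliers from the absence of cycles}

\begin{lemma}\label{real}
Let $(x_k,u_k)$ be a nonconstant periodic sequence in a Euclidean space, and let $c=-(\omega-1)x-Wu$. Suppose that \eqref{coco} holds and that $\langle x_k-x_l,u_k\rangle\ge0$, for all $k,l$. Then $y_k=x_k+u_k$ is a cycle for any $(h,\mu,\beta)$ with $2\beta/(h\mu)=\rho$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the indicator function of the convex hull of the $x_k$. The vector $u_k$ is normal to this polytope at $x_k$, so $x_k=\prox_{\mu\Phi}y_k$. In particular, $(y_k)$ is nonconstant. By \eqref{coco}, the map $x_k\mapsto x_k-\rho c_k$ is well defined and nonexpansive. By Kirszbraun's theorem, it extends to a nonexpansive map $U$ of the whole space. Then $B=(I-U)/(2\beta)$ is $\beta$-cocoercive and $h\mu Bx_k=c_k$. Hence $(y_k)$ is generated by (FBN).
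\end{proof}

\begin{proposition}\label{dual}
If $\rho=2\beta/(h\mu)>1$ and there is no cycle for $(h,\mu,\beta)$, then there is a $\rho$-admissible pair.
\end{proposition}

\begin{proof}
Fix an odd integer $n\ge3$. Consider the $n$-periodic sequences $(x,u)$, in all Euclidean spaces, that have mean zero and satisfy $\langle x,x\rangle+\langle u,u\rangle=1$. With $c=-(\omega-1)x-Wu$, set, for $0<|j|<n/2$,
\[
g_j=\langle x,(1-\omega^j)u\rangle,\qquad q_j=\langle2x-\rho c,|1-\omega^j|^2c\rangle .
\]
The set of vectors $(g_j,q_j)_j$ so obtained is convex, as one sees by taking orthogonal direct sums with weights $\sqrt\theta$ and $\sqrt{1-\theta}$.

This set does not meet the nonnegative orthant. Indeed, suppose that all $g_j,q_j\ge0$. Let $X_k=(x_k,x_{k+1},\dots,x_{k+n-1})$, and define $U_k,C_k$ in the same way. For every $k$,
\[
\langle X_k-X_{k-j},U_k\rangle=g_j,\qquad
2\langle X_k-X_{k-j},C_k-C_{k-j}\rangle-\rho\|C_k-C_{k-j}\|^2=q_j .
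\]
The sequence $(X,U)$ is nonzero with mean zero, hence nonconstant. Lemma \ref{real} would then give a cycle.

By separation, some nontrivial combination of the $g_j$ and $q_j$ with nonnegative weights is nonpositive on this set. In other words, there is a nonzero pair $(N^{(n)},M^{(n)})$ of polynomials of degree less than $n/2$ whose form $Q$ is nonpositive on all these sequences. We normalize it by $N_0^{(n)}+M_0^{(n)}=1$, so that both polynomials are bounded by $2$. Take $x_k=\omega^k\xi$ and $u_k=\omega^k\xi'$ in $\mathbb C=\mathbb R^2$, where $\omega^n=1$ and $\omega\ne1$. By \eqref{Q}, inequality \eqref{adm} holds at $\omega$. Hence this pair satisfies, for all $\vartheta\in\mathbb R$,
\begin{equation}\label{lin}
\re\Big(e^{i\vartheta}\big(M-NW-\rho(\bar\omega-1)NW\big)\Big)\le\sqrt{\rho(\rho-1)}\,|1-\omega|\,|W|\,N
\end{equation}
at every $n$-th root of unity (at $\omega=1$ both sides vanish).

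Along a subsequence, all the coefficients $N^{(n)}_j$ and $M^{(n)}_j$ converge. By Fatou's lemma, the limits define a pair $(N,M)$, and $N_0+M_0=1$. Let $\nu_n$ and $\nu$ be the uniform probability measures on the $n$-th roots of unity and on $\T$. The measures $M^{(n)}\nu_n$ are uniformly bounded, and their Fourier coefficient of index $|j|<n/2$ is $M_j^{(n)}$. So they converge weakly$^*$ to $M\nu$, and likewise $N^{(n)}\nu_n\to N\nu$. Inequality \eqref{lin} is linear in $(N,M)$ with continuous coefficients. It therefore holds for the limit pair almost everywhere, and then everywhere by continuity. This is \eqref{adm}. Finally, $N\equiv0$ would force $M\equiv0$, which contradicts the normalization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\mu_0$ with $\mu<\mu_0<\beta\ell(h)$, and let $\rho_0=2\beta/(h\mu_0)$. Since $\ell(h)\le2/h$, we have $1<\rho_0<\rho$. There is no cycle for $(h,\mu_0,\beta)$. Apply Proposition \ref{dual}, Lemma \ref{reg} and Proposition \ref{conv} in turn.
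\end{proof}

\begin{remark}
The exponent $1/2$ in d) is optimal, as the usual rotation example shows. Take $\mathcal H=\mathbb C$, $\Phi=0$, and let $h\mu B$ be multiplication by $(1-\zeta)/\rho$, where $\zeta\in\T$ and $|1-\zeta|^2=1/(n+1)$. Then
\[
\|y_{n+1}-y_n\|^2=\frac{\|y_0\|^2}{\rho^2(n+1)}\Big(1-\frac{\rho-1}{\rho^2(n+1)}\Big)^n\ge\frac{3\|y_0\|^2}{4\rho^2(n+1)} .
\]
\end{remark}

\section{The value of the threshold}\label{s:val}

We now prove Theorem \ref{value}. For $1/2<r<1$ and $J\ge3-r$, the polynomial $r\eps^2-J\eps+2r-1$ is positive at $0$. At $\eps=r$ it is at most $(r+1)^2(r-1)<0$. Since $J_+>J_-=3-r$, it follows that $0<\eps_\pm<r$. In particular, $\ell_+(h)<2/h$.

\subsection{Explicit multipliers}
If a $\rho_0$-admissible pair exists, then Lemma \ref{reg} and Proposition \ref{conv} exclude cycles for every $\rho>\rho_0$. Hence
\begin{equation}\label{low}
\ell(h)\ge\frac2{h\rho_0}.
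\end{equation}

If $r\le0$, take $N=1$ and $M=1+r\bar\omega$. Then $F=W$, so this pair is $1$-admissible.

If $r>0$, let $0\le\eps\le r$ and $\rho_0=1/(1-\eps^2)$, so that $\sqrt{\rho_0(\rho_0-1)}=\rho_0\eps$. Take
\[
N=|1-\omega|^2,\qquad M=\rho_0N\Pi,\qquad \Pi=(1+\eps)(1-r\eps)+(r-\eps)(\bar\omega+\eps\omega).
\]
Expanding shows that $\Pi=(1-\eps^2)W+(\bar\omega-1)\big(W-\eps(1+r\omega)\big)$. Hence
\[
F-\rho_0NW=-\rho_0\eps N(1+r\omega).
\]
Since $|1+r\omega|=|W|$, inequality \eqref{adm} holds at $\rho_0$ with equality. It remains to see when $M\in\mathcal Z$. We have $M(1)=0$. The coefficients of $\bar\omega^2$ and $\omega^2$ in $N\Pi$ are $-(r-\eps)$ and $-\eps(r-\eps)$, which are nonpositive. The coefficient of $\bar\omega$ is
\[
2(r-\eps)-(1+\eps)(1-r\eps)=r\eps^2-(3-r)\eps+2r-1=:\chi(\eps),
\]
and that of $\omega$ is $\chi(\eps)-2(1-\eps)(r-\eps)\le\chi(\eps)$. So the pair is $\rho_0$-admissible as soon as $\chi(\eps)\le0$.

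For $0<r\le1/2$ we can take $\eps=0$. Together with the case $r\le0$, \eqref{low}, \eqref{two} and Theorem \ref{main}, this proves a). For $r>1/2$ we take $\eps=\eps_-$, and obtain $\ell(h)\ge\ell_-(h)$.

\subsection{A cycle on a tetrahedron}
Let $1/2<r<1$, $\eps=\eps_+$ and $\rho=1/(1-\eps^2)$. Set
\[
\sigma=\sqrt{2+2r^2},\qquad t=\frac{2\eps}\sigma,\qquad a=\sqrt{\frac{1-r}{2\sigma}},\qquad a'=\frac{2\eps a}{1-r}.
\]
Then $2aa'=t$, $(1+r^2)t^2=2\eps^2$ and $4a^2\eps=(1-r)t$. In $\mathbb C\times\mathbb R$, define
\[
x_k=\big(i^k,\,(-1)^ka\big),\qquad u_k=\big(-t\,i^{k+1},\,(-1)^ka'\big).
\]
For $j=1,2,3$, the product $\langle x_k-x_{k-j},u_k\rangle$ equals $2aa'-t$, $0$ and $2aa'+t$, respectively. All three are nonnegative. The sequence $c=-(\omega-1)x-Wu$ is $c_k=(i^k\xi_1,(-1)^k\xi_2)$, where
\[
\xi_1=1-t-i(1-rt),\qquad \xi_2=2a(1+\eps).
\]
Using $|\xi_1|^2=2-2(1+r)t+2\eps^2$ and $1=\rho(1-\eps^2)$, we find
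\begin{align*}
A_1&:=2\re\xi_1-\rho|\xi_1|^2=2\rho t\,(r+\eps^2-\sigma\eps),\\
A_2&:=2a\xi_2-\rho\xi_2^2=-\rho t\,(1-r)(1+\eps)^2 .
\end{align*}
When $k-l$ is odd, the left-hand side of \eqref{coco} minus its right-hand side is
\[
2A_1+4A_2=4\rho t\,(r\eps^2-J_+\eps+2r-1)=0 .
\]
When $k-l\equiv2\pmod4$, it is $4A_1=-8A_2>0$. By Lemma \ref{real}, there is a cycle of period $4$ for $\mu/\beta=2/(h\rho)=\ell_+(h)$, and hence for all larger ratios.

\subsection{Comparison of the two bounds}
Write $\eps=\eps_-$ and $d=2+\eps+\eps^2$. The equation $\chi(\eps)=0$ means $r=(1+3\eps)/d$. Hence
\begin{equation}\label{par}
2-h=\frac{(1-\eps)^2}d,\qquad h=\frac{(1+\eps)(3+\eps)}d,\qquad -\chi'(\eps)=\frac{(1-\eps)(5+3\eps)}d .
\end{equation}
Since $\sigma^2=h^2+(2-h)^2$, we have $0<J_+-J_-=\sigma-h\le(2-h)^2/(2h)$. Moreover $\chi(\eps_+)=(\sigma-h)\eps_+>0$, so $\eps_+<\eps$. By convexity of $\chi$,
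\[
|\chi'(\eps)|\,(\eps-\eps_+)\le\chi(\eps_+)\le\frac{(2-h)^2\eps}{2h} .
\]
The maximum of $\eps(1-\eps)/(1+\eps)$ on $[0,1]$ is $3-2\sqrt2$. With \eqref{par}, we obtain
\begin{align*}
\frac{\ell_+}{\ell_-}-1=\frac{\eps^2-\eps_+^2}{1-\eps^2}
&\le\frac{(2-h)^2\eps^2}{h\,|\chi'(\eps)|\,(1-\eps^2)}\\
&=\frac{\eps^2(1-\eps)^2}{(1+\eps)^2(3+\eps)(5+3\eps)}
\le\frac{(3-2\sqrt2)^2}{15}<0.002 .
\end{align*}
This completes the proof of b). As $h\to2$, \eqref{par} gives $\eps\to1$ and $d\to4$. The last display then shows that $\ell_+/\ell_-\to1$, while
\[
\ell_-(h)=\frac{2(1-\eps)d}{3+\eps}=\frac{2d^{3/2}}{3+\eps}\sqrt{2-h}\sim4\sqrt{2-h}.
\]
This proves c). \qed

\begin{remark}
To go past \eqref{old}, it is essential that the implicit operator be a subdifferential. In $\mathbb C$, replace $\mu\partial\Phi$ by multiplication by $is$, which is maximal monotone. Let $\mu B$ be multiplication by $i\tau/(1+i\tau\beta/\mu)$, so that $B$ is $\beta$-cocoercive. For small real $s,\tau$, one step multiplies $|y_k|^2$ by
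\[
1+h\big[(h-2)s^2+2(h-1)s\tau+(h-2\beta/\mu)\tau^2\big]+o(s^2+\tau^2).
\]
If $h<2$ and $\mu>2\beta(2-h)$, the quadratic form in brackets is indefinite. The iteration then diverges for suitable $s,\tau$.
\end{remark}

\begin{remark}\label{r:NAG}
We explain the link with \cite[Theorem 3.3]{NAG}. Let $f$ be proper, convex and lower semicontinuous, let $A$ be maximal monotone, and suppose that $\partial f+A$ has a zero. That theorem gives the weak convergence of
\[
p_k=\prox_fy_k,\qquad y_{k+1}=y_k+\theta\Big((I+\tau A)^{-1}\big((1+\tau)p_k-\tau y_k\big)-p_k\Big)
\]
for $\tau>0$ and $0<\theta<2\min\{1,1/\tau\}$. If $\theta\ge h\mu/\beta$, one can choose $f$ and $A$ so that
\[
\prox_f=\frac{\prox_{\mu\Phi}+\tau I}{1+\tau},\qquad (I+\tau A)^{-1}=I-\frac{h\mu}\theta B .
\]
The iteration is then (FBN), provided that $h=\theta\tau/(1+\tau)$. The parameters reached in this way are exactly $h<1$, $h\mu<2\beta$. So weak convergence in the range conjectured in \cite{AA} should be credited to \cite{NAG}. In that range, our contribution is the last-iterate estimates d) and e).
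\end{remark}

\section{Perspective}

1. For $3/2<h<2$, two questions remain open: whether $\ell(h)$ has a closed form, and what happens at $\mu=\beta\ell(h)$. Our proofs show that $\ell(h)$ is approached from below by polynomial multipliers, and from above by cycles. For fixed parameters and a fixed degree or period, each search is a finite-dimensional convex problem. This offers a way to narrow the gap of $0.2\%$.

\smallskip
2. The multipliers rely on the invariance of (FBN) under time shifts. Letting $\mu$ tend to infinity along the orbit brings the dynamic closer to Newton's method, and destroys this invariance. It would be interesting to know which variable parameters $(h_k,\mu_k)$ preserve the conclusions of Theorem \ref{main}.

\begin{thebibliography}{99}

\bibitem{AA} B. Abbas, H. Attouch, \emph{Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator}, Optimization 64 (2015). Statement numbers refer to arXiv:1403.6312.

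\bibitem{AT} F. J. Arag\'on-Artacho, D. Torregrosa-Bel\'en, \emph{A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes}, Set-Valued Var. Anal. 30 (2022); arXiv:2108.01318.

\bibitem{APR} H. Attouch, J. Peypouquet, P. Redont, \emph{Backward-forward algorithms for structured monotone inclusions in Hilbert spaces}, J. Math. Anal. Appl. 457 (2018).

\bibitem{BC} R. I. Bo\c t, E. R. Csetnek, \emph{A dynamical system associated with the fixed points set of a nonexpansive operator}, J. Dynam. Differential Equations 29 (2017).

\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CY} P. L. Combettes, I. Yamada, \emph{Compositions and convex combinations of averaged nonexpansive operators}, J. Math. Anal. Appl. 425 (2015); arXiv:1407.5100.

\bibitem{DY} D. Davis, W. Yin, \emph{Convergence rate analysis of several splitting schemes}, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

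\bibitem{GDT} B. Goujaud, A. Dieuleveut, A. Taylor, \emph{Counter-examples in first-order optimization: a constructive approach}, arXiv:2303.10503.

\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291.

\bibitem{KS} A. Kharitenko, C. W. Scherer, \emph{On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities}, arXiv:2210.14992.

\bibitem{LRP} L. Lessard, B. Recht, A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. 26 (2016).

\bibitem{NAG} M. Nilsson, A. \AA kerman, P. Giselsson, \emph{Extending Douglas--Rachford splitting for convex optimization}, arXiv:2511.19637.

\bibitem{Op} Z. Opial, \emph{Weak convergence of the sequence of successive approximations for nonexpansive mappings}, Bull. Amer. Math. Soc. 73 (1967).

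\bibitem{OS} R. P. O'Shea, \emph{An improved frequency time domain stability criterion for autonomous continuous systems}, IEEE Trans. Automat. Control 12 (1967).

\bibitem{ZF} G. Zames, P. L. Falb, \emph{Stability conditions for systems with monotone and slope-restricted nonlinearities}, SIAM J. Control 6 (1968).

\end{thebibliography}

\end{document}
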